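\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\indep}{\perp\!\!\!\perp}
\newcommand{\E}{\mathrm{E}}
\newcommand{\ad}{\alpha_d}
\newcommand{\bd}{\beta_d}
\newcommand{\eps}{\varepsilon}
\newcommand{\bl}{\mathbf{l}}

\title{Minimax Rates for Causal Effects on Restricted Mean Survival Time in Case-Cohort Studies with an Expensive Exposure}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
When an exposure is costly to assay, a case-cohort study measures it on the cases and a random subcohort, while confounders and follow-up are recorded for everyone. We determine, up to logarithmic factors, the minimax rate for the restricted mean survival time difference among the exposed in such a study. We assume ignorability, overlap, censoring independent of survival and covariates given exposure, and Bernoulli sampling with comparable fractions across strata. The subcohort size $n$ is at least the nominal number $D$ of assayed cases. The propensity score and the outcome distribution are H\"older of orders $\alpha,\beta\le1$ in $d$ bounded covariates, whose distribution is arbitrary. The rate is the largest of $D^{-1/2}$, a cohort-size term, a second-order term of a familiar type, and a new sequence of higher-order terms that can dominate when $\alpha<\beta/2$. As a corollary, for a counterfactual mean estimated from complete data with uniformly distributed covariates and $\alpha,\beta\le1$, the classical exponent $\min\{1/2,\,2(\alpha+\beta)/(d+2\alpha+2\beta)\}$ is minimax if and only if $\alpha/\beta+(\alpha+\beta)/d\ge1/2$. Finally, we show that a second subcohort of size $n$, drawn in small clusters of neighbors, removes all the new terms.
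\end{abstract}

\section{Introduction}

\subsection{Causal Inference in Case-Cohort Studies}
The restricted mean survival time (RMST) difference expresses the effect of an exposure as event-free time gained or lost. Estimating it from a large cohort often requires an assay that cannot be run on every participant. The case-cohort design \cite{prentice} and its stratified version \cite{borgan} limit the assay to the cases and a random subcohort.

Ni, Lu and Lu \cite{ni} estimated the RMST difference among the exposed under this design by template matching. Their normal limit for a template of size $m$ needs about $m^r$ unexposed subjects, where $r$ exceeds the number of continuous covariates. Matching bias is known to exceed sampling error in high enough dimension \cite{abadie,jin}. Influence function methods for a partly observed exposure \cite{kennedy} reach the parametric rate when the nuisance functions can be estimated quickly enough. These results concern particular estimators. They do not say how accurately \emph{any} analysis can adjust for confounding in a case-cohort study.

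\subsection{Minimax Rates for Causal Effects}
Suppose that the propensity score and the outcome regression have smoothness $\alpha$ and $\beta$ in $d$ covariates. For $n$ complete observations, Robins et al.\ \cite{robins09} proved the lower bound
\begin{equation}\label{classical}
n^{-1/2}+n^{-2(\alpha+\beta)/(d+2\alpha+2\beta)}
\end{equation}
for a counterfactual mean. Higher-order influence function estimators attain it when the covariate density \emph{within the relevant exposure group} is smooth enough \cite{robins08,robins17}; see also \cite{yu}. For the expected conditional covariance, it is enough to know the marginal covariate density \cite{robins08,mcclean}.

For a causal effect, these two kinds of knowledge differ. The density within an exposure group contains the propensity score as a factor, so it may be rough even when the marginal density is constant. Zeng et al.\ \cite{zeng} found that knowing the marginal distribution may not help when the covariates are discrete and unstructured. To our knowledge, the rate under H\"older smoothness with a known marginal distribution has not been determined outside the range covered by \cite{robins08,robins17}.

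\subsection{Motivating Example: Atherosclerosis Risk in Communities (ARIC) Study}
The ARIC analysis in \cite{ni} adjusted for ten baseline covariates. Baseline data were complete for 12,197 participants, but the exposure, high-sensitivity C-reactive protein, was assayed on only 1,567. In such a study the cohort reveals the marginal covariate distribution, while the distribution within each exposure group must be learned from the assays. This is the situation that the theory above leaves open.

In this paper, we find the minimax rate for this situation up to logarithmic factors, for $\alpha,\beta\le1$ and under Assumptions \ref{a1} to \ref{a4} (Theorem \ref{thm1}). It contains a sequence of terms that are absent from \eqref{classical}. We obtain the exact condition under which \eqref{classical} has the right exponent when the covariates are known to be uniform (Corollary \ref{cor1}). We also show that sampling the subcohort in clusters removes the additional terms (Theorem \ref{thm2}).

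\section{Materials and Methods}

\subsection{Notation and Assumptions}
The cohort consists of $N\ge3$ independent and identically distributed subjects. Each has covariates $X\in[0,1]^d$, an exposure $A\in\{0,1\}$, potential survival times $T^0,T^1$, and a censoring time $U$. We take the truncation time as the unit of time. With $T=T^A$, the observation time is $Y=\min(T,U,1)$ and the case indicator is $\delta=I(T\le U,\,T<1)$. The average treatment effect in the treated (ATT) is
\[
\Delta=\E\{\min(T^1,1)-\min(T^0,1)\mid A=1\}.
\]
Let $p(x)=\Pr(A=0\mid X=x)$, $F_a(t\mid x)=\Pr(T^a\le t\mid X=x)$ and $G_a(t)=\Pr(U\ge t\mid A=a)$. Fix $\alpha,\beta\in(0,1]$, $\eta\in(0,1/4]$ and $L\ge1$. The event rate bound $\rho\in(0,1/2]$ may tend to zero.

\begin{assumption}\label{a1}
$(T^0,T^1)\indep A\mid X$, and $\eta\le p(X)\le1-\eta$.
\end{assumption}

\begin{assumption}\label{a2}
$U\indep(X,T^0,T^1)\mid A$, and $G_a(1)\ge\eta$. The laws of $T^a$ given $X$ and of $U$ given $A$ have no atoms in $[0,1)$.
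\end{assumption}

This is stronger than the censoring assumption in \cite{ni}, which does not involve $X$. It ensures that censoring remains independent after the covariates are reweighted.

\begin{assumption}\label{a3}
For $x,x'$ in the support of $X$, $t\in[0,1]$ and $a=0,1$,
\[
F_a(1\mid x)\le\rho,\qquad |p(x)-p(x')|\le L\|x-x'\|^\alpha,\qquad |F_a(t\mid x)-F_a(t\mid x')|\le L\rho\|x-x'\|^\beta .
\]
\end{assumption}

No condition is placed on the distribution of $X$ within the cube. Let $\mu^a(x)=\rho^{-1}\E\{(1-T^a)_+\mid X=x\}$ be the rescaled mean time lost. Then
\begin{equation}\label{ident}
\Delta/\rho=\{\E\mu^0(X)-\E\mu^A(X)\}/\Pr(A=1)\in[-1,1].
\end{equation}
Throughout, $c$ and $C$ are positive constants that depend only on $(d,\alpha,\beta,\eta,L)$ and may change from line to line. We write
\[
\lambda=\log N,\qquad \ad=\alpha/d,\qquad \bd=\beta/d,\qquad \theta_j=j\ad+\bd,\qquad q=(1-\alpha/\beta)_+ .
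\]

\subsection{Stratified Case-Cohort Sampling}
We observe $(X,Y,\delta)$ for every subject, and $A$ only when the assay indicator $\xi$ equals one.

\begin{assumption}\label{a4}
Given the cohort, the $\xi_i$ are independent Bernoulli variables with known probabilities $\varpi(X_i,\delta_i)$. For numbers $n$ and $D$ with $\max(1,n\rho)\le D\le n$,
\[
\frac nN\le\varpi(x,0)\le\frac{Ln}{N},\qquad \frac{D}{N\rho}\le\varpi(x,1)\le\frac{LD}{N\rho}.
\]
\end{assumption}

Thus $n$ is the nominal subcohort size and $D$ is the nominal number of assayed cases. The usual stratified case-cohort design has $\varpi(x,1)=1$ and $D=N\rho$. Designs that subsample the cases are also covered.

The minimax risk is
\[
\mathcal R=\inf_{\hat\Delta}\ \sup\ \E|\hat\Delta-\Delta|/\rho ,
\]
where the supremum is over all populations satisfying Assumptions \ref{a1} to \ref{a3}. We will express it through
\begin{equation}\label{rate}
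\eps=\max\Big\{D^{-1/2},\ \ (Dn)^{-\theta_1/(1+2\theta_1)},\ \ \max_{j\ge1}\,(Dn^{j+1})^{-\theta_j/(j+q+2\theta_j)}\Big\}.
\end{equation}
We call these the parametric term, the second-order term and the higher-order terms. A higher-order term with $\theta_j\ge1/2$ is at most $D^{-1/2}$, so only finitely many matter. When $D=n$, the first two terms give \eqref{classical}.

\subsection{A Multiscale Estimator}

\subsubsection{Grouping the cohort into cells}\label{cells}
Split the cohort into two halves by index. In the first half, retain each assayed subject with probability $n/\{N\varpi(X,\delta)\}$, which gives a simple Bernoulli sample. Let $\hat G_a$ be the maximum of $\eta$ and the Kaplan--Meier estimator of $G_a$ from this sample. For subjects in the second half, put
\[
Z=\frac{\delta(1-Y)}{\rho\,\hat G_A(Y)} .
\]
We estimate $\E\mu^A(X)$ and $\Pr(A=1)$ by the second-half averages of $\xi Z/\varpi$ and $\xi A/\varpi$. The difficult term in \eqref{ident} is $\E\mu^0(X)$.

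Let $\Gamma$ be a space-filling curve from $[0,1]$ onto $[0,1]^d$ with $\|\Gamma(s)-\Gamma(s')\|^d\le C|s-s'|$ \cite{milne}. Order subjects by the position $\min\Gamma^{-1}(X)$, breaking ties with independent uniform variables. Cut this order into $K$ \emph{cells} at equally spaced empirical quantiles of the first half. Here $K=2^{l^*}$ is the largest power of two not exceeding $N/(C_1\lambda)$, for a large constant $C_1$. Let $w(b)$ be the fraction of the second half that falls in cell $b$. If no such $K$ exists, or some $w(b)$ lies outside $[1/(4K),4/K]$, report $\hat\Delta=0$.

Conditionally on the first half, define
\[
\bar p(b)=\Pr(A=0\mid\text{cell }b),\qquad \bar g(b)=\E\{(1-A)Z\mid\text{cell }b\}.
\]
Let $J_0=\lceil1/\ad\rceil$, $M_0=\lceil\lambda/\eta\rceil$ and $M=(J_0+3)(M_0+1)$. Take the $M+1$ second-half subjects with the smallest indices in each cell, whether or not they were assayed. The first gives $\hat g(b)=\xi(1-A)Z/\varpi$. The others give $\hat p^{(r)}(b)=\xi(1-A)/\varpi$, $r=1,\dots,M$.

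For a vector $f$ indexed by cells, write $\int f=\sum_bw(b)f(b)$. The \emph{blocks of level} $l$ are the $2^l$ groups of $K/2^l$ consecutive cells. The Appendix shows that, given the first half and the cell memberships, the following hold for a constant $C_0\ge1$.

\begin{enumerate}
\item[(C1)] $n/(C_0\lambda)\le K\le N^2$, $\ 1/(4K)\le w\le4/K$, $\ \eta\le\bar p\le1$, and $0\le\bar g/\bar p\le C_0$.
\item[(C2)] There are vectors $1\ge h_0\ge h_1\ge\dots\ge h_{l^*}\ge0$, with $h_l$ constant on blocks of level $l$ and $\int h_l\le4\cdot2^{-l}$. On each block of level $l$, the oscillations of $\bar p$ and $\bar g/\bar p$ are at most $C_0h_l^{\ad}$ and $C_0h_l^{\bd}$.
\item[(C3)] All the variables $\hat g(b)$ and $\hat p^{(r)}(b)$ are nonnegative and independent. Their means are $\bar g(b)$ and $\bar p(b)$, and their second moments are at most $C_0\lambda K/D$ and $C_0\lambda K/n$, respectively.
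\end{enumerate}

\subsubsection{ATT estimation from the cells}\label{est}
We now estimate $\chi=\int\bar g/\bar p$. When $n\ll N$, most cells contain no assayed subject, so the ratio cannot be formed cell by cell. We replace it with polynomials that can be estimated without bias. Truncating such an expansion according to the resolution of each factor is an idea from \cite{robins08,robins17}. The new step is identity \eqref{rec} below.

Let $p_l$ and $g_l$ be the $w$-weighted averages of $\bar p$ and $\bar g$ over blocks of level $l$, and define $\hat p^{(r)}_l$ and $\hat g_l$ likewise. Put
\[
\mu_l=g_l/p_l,\qquad u_l=p_l-p_{l-1},\qquad v_l=g_l-g_{l-1},\qquad W_l=\mu_{l-1}u_l^2-u_lv_l .
\]
The vector $p_l(\mu_l-\mu_{l-1})=v_l-\mu_{l-1}u_l$ has mean zero on each block of level $l-1$. Hence $\int(\mu_l-\mu_{l-1})=\int(v_l-\mu_{l-1}u_l)(1/p_l-1/p_{l-1})$, and
\begin{equation}\label{tele}
W_l=-u_lp_l(\mu_l-\mu_{l-1}),\qquad \chi=\int\frac{g_{l_0}}{p_{l_0}}+\sum_{l=l_0+1}^{l^*}\int\frac{W_l}{p_lp_{l-1}} .
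\end{equation}
We take $2^{l_0}$ to be the largest power of two not exceeding $\eta n/(32C_0\lambda)$. If $2^{l_0}<\sqrt n$, we simply set $\hat\chi=0$.

For a sequence $\bl=(l_1,\dots,l_j)$ with $l_0<l_i\le l_1\le l^*$, define
\[
S=l_1+\dots+l_j,\qquad B(\bl)=\int p_{l_0}^{-(j+1)}\,u_{l_2}\cdots u_{l_j}\,W_{l_1}.
\]
Expand $1/p_l$ and $1/p_{l-1}$ in \eqref{tele} as geometric series around $1/p_{l_0}$, keeping $J_0$ terms of each. Since $p_l-p_{l_0}=\sum_{l_0<i\le l}u_i$, this turns the sum in \eqref{tele} into a signed sum of terms $B(\bl)$.

For any $l_0\le m<l_1$, inserting $1=(p_m-\sum_{l_0<i\le m}u_i)/p_{l_0}$ gives
\begin{equation}\label{rec}
B(\bl)=Q(\bl)-\sum_{i=l_0+1}^{m}B(l_1,\dots,l_j,i)+\mathrm{Err}(\bl),
\end{equation}
where
\begin{align*}
Q(\bl)&=\int p_{l_0}^{-(j+2)}\,u_{l_2}\cdots u_{l_j}\,\big(g_mu_{l_1}^2-p_mu_{l_1}v_{l_1}\big),\\
\mathrm{Err}(\bl)&=\int p_{l_0}^{-(j+2)}\,u_{l_2}\cdots u_{l_j}\,p_m(\mu_{l_1-1}-\mu_m)\,u_{l_1}^2 .
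\end{align*}
The only denominator in $Q(\bl)$ is at the coarse level $l_0$, where there are enough assays to estimate it.

Let $y=\log_2(1/\eps)$. Process each term $B(\bl)$ by the following rule.
\begin{enumerate}
\item If $\ad S+\bd l_1\ge y$, discard it.
\item Otherwise, let $m$ be the smallest integer in $[l_0,l_1-1]$ with $\ad(S+l_1)+\bd m\ge y$, or $m=l_1-1$ if there is none. Apply \eqref{rec}, keep $Q(\bl)$, discard $\mathrm{Err}(\bl)$, and process the new $B$ terms.
\end{enumerate}
Since $\eps\ge n^{-1/2}$, we have $y\le l_0$. Rule 2 therefore applies only when $j<J_0$, and the procedure stops.

It remains to estimate $\int g_{l_0}/p_{l_0}$ and each retained $Q(\bl)$. Replace every linear factor by its sample version, and every factor $1/p_{l_0}$ by a series of the form
\begin{equation}\label{neumann}
\sum_{i=0}^{M_0}\ \prod_{r=1}^{i}\big(1-\hat p^{(r)}_{l_0}\big).
\end{equation}
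Within each product, different factors use different copies $\hat p^{(r)}$; our choice of $M$ provides enough. Let $\hat\chi$ be the signed sum of these estimates.

\begin{lemma}\label{lem1}
If $1\le D\le n\le N$ and (C1) to (C3) hold, then $\E|\hat\chi-\chi|\le C\lambda^C\eps$, where $C$ may also depend on $C_0$.
\end{lemma}

The proof is given in the Appendix. To obtain $\hat\Delta$, substitute $\hat\chi$ and the two averages into \eqref{ident}, bound the denominator below by $\eta$, and truncate the result to $[-\rho,\rho]$.

\subsection{The Minimax Rate}
The next lemma shows that every term in \eqref{rate} is unavoidable.

\begin{lemma}\label{lem2}
Under Assumption \ref{a4}, $\mathcal R\ge c\eps$. This remains true if $X$ is known to be uniform on $[0,1]^d$ and there is no censoring.
\end{lemma}

The reason for the higher-order terms is visible in $W_l$. Pairs formed by a case and a nearby assayed subject measure $u_lv_l$. That quantity mixes confounding with $\mu_{l-1}u_l^2$, which is the risk times the local variance of the propensity score. When the propensity score is rough, the second part can be arranged to cancel the first. Pairs then carry no signal, and only the rarer triples can detect the confounding. The proof extends this cancellation to tuples of any fixed size.

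The size of the cohort imposes a separate limit.

\begin{lemma}\label{lem3}
If $\theta_1<1/2$, then $\mathcal R\ge cN^{-\theta_1}\lambda^{-5/2}$, even if the whole cohort is assayed.
\end{lemma}

Lemma \ref{lem3} adapts the moment matching method of \cite{wu,zeng}. The three lemmas give our main result.

\begin{theorem}\label{thm1}
Let $0<\alpha,\beta\le1$, and let $\eps$ be given by \eqref{rate}. Under Assumptions \ref{a1} to \ref{a4},
\[
c\,\big\{\eps+N^{-(\alpha+\beta)/d}(\log N)^{-5/2}\big\}\ \le\ \mathcal R\ \le\ C(\log N)^C\big\{\eps+N^{-(\alpha+\beta)/d}\big\}.
\]
If $\alpha\ge\beta/2$, the higher-order terms can be omitted from \eqref{rate}.
\end{theorem}

The same arguments settle the complete-data problem described in the Introduction.

\begin{corollary}\label{cor1}
Suppose that we observe $n\ge3$ independent copies of $(X,A,O)$, where $O\in[0,1]$ and $X$ has a known distribution on $[0,1]^d$. Assume that $\eta\le p\le1-\eta$, and that $p(x)$ and $\E(O\mid A=0,X=x)$ are H\"older of orders $\alpha,\beta\in(0,1]$ with constant $L$. Let
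\[
\vartheta=\min\Big\{\frac12,\ \ \frac{2\theta_1}{1+2\theta_1},\ \ \min_{j\ge1}\frac{(j+2)\theta_j}{j+q+2\theta_j}\Big\}.
\]
The minimax mean absolute error for $\E\{\E(O\mid A=0,X)\}$ is at most $C(\log n)^Cn^{-\vartheta}$. If $X$ is uniform, it is at least $cn^{-\vartheta}$. Moreover, $\vartheta$ equals the classical exponent $\min\{1/2,\,2\theta_1/(1+2\theta_1)\}$ if and only if
\begin{equation}\label{boundary}
\frac\alpha\beta+\frac{\alpha+\beta}{d}\ge\frac12 .
\end{equation}
\end{corollary}

The proofs of these results are given in the Appendix.

\subsection{Clustered Subcohorts}
Bernoulli sampling rarely assays several close neighbors together. An investigator who knows the covariates can arrange this by selecting cells at random and assaying about $\log N$ subjects in each selected cell.

\begin{theorem}\label{thm2}
Under the conditions of Theorem \ref{thm1}, there is an additional subcohort of expected size at most $n$, chosen using only the covariates and external randomization, and an estimator $\tilde\Delta$ based on the enlarged sample, such that
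\[
\sup\E|\tilde\Delta-\Delta|/\rho\le C(\log N)^C\big\{D^{-1/2}+(Dn)^{-\theta_1/(1+2\theta_1)}+N^{-\theta_1}\big\}.
\]
\end{theorem}

The proof is given in the Appendix. By Theorem \ref{thm1}, spending the same $n$ additional assays on a Bernoulli sample does not change the rate. Clustering therefore gains a power of $n$ when, for example, $D=n$, $N=n^2$ and \eqref{boundary} fails. The clustered subcohort can be chosen at baseline and reused for other outcomes.

\section{Numerical Illustration}
Table \ref{tab} evaluates \eqref{rate} for ten covariates and a Lipschitz outcome distribution. The entries come from the formula and are not simulation results. For fixed $\beta<d/2$, the optimizing index $j$ tends to infinity as $\alpha\to0$, and $\vartheta$ tends to $\beta/d$. No finite part of the sequence in \eqref{rate} therefore describes the rate for all $\alpha$.

\begin{table}[hbt!]
\centering
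\caption{Exponent of $1/n$ in the error when $d=10$, $\beta=1$, $D=n$ and $N=n^2$. Larger is better.}\label{tab}
\begin{tabular}{cccc}
\hline
$\alpha$ & \textbf{Case-cohort (minimax)} & \textbf{Dominant term} & \textbf{Clustered (attained)}\\ \hline
1 & 0.286 & second-order & 0.286\\
0.5 & 0.231 & second-order & 0.231\\
0.25 & 0.188 & $j=1$ & 0.200\\
0.1 & 0.153 & $j=2$ & 0.180\\
0.02 & 0.124 & $j=5$ & 0.169\\ \hline
\end{tabular}
\end{table}

\section{Discussion}
We have determined how the number of cases, the subcohort size and the cohort size limit confounding adjustment when only the exposure is expensive. The two nuisance functions do not play symmetric roles. When the propensity score is much rougher than the outcome distribution, the rate is no longer a function of $\alpha+\beta$, and it matters how the assays are placed relative to each other.

Our results have several limitations. The bounds differ by a power of $\log N$, including in the parametric regime. The estimator uses the smoothness orders and has large constants, so it establishes attainability and is not a practical proposal for a study the size of ARIC. We do not provide a limiting distribution, and we do not claim that the clustered design is the best possible design. Smoothness above one, covariate-dependent censoring and expensive confounders are not covered.

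\appendix

\section{Proof of Lemma \ref{lem1}}

\paragraph{Comparison of the terms.}
For $0<s\le1$, define
\[
V_j(s)=s^{-j/\theta_j}n^{-j},\qquad V'_j(s)=V_j(s)\,s^{-q/\theta_j}/n .
\]
By \eqref{rate}, $\eps$ is the smallest $s$ for which $1$, $V_1(s)$ and all the $V'_j(s)$ are at most $Ds^2$. In particular, $\eps^{-1/\theta_1}\le n^2$. We claim that
\begin{equation}\label{compare}
V_{j+1}(s)\le\max\{V_1(s),V'_j(s)\}\qquad\text{whenever } s^{-1/\theta_1}\le n^2 .
\end{equation}
If $\alpha\le\beta/2$, then
\[
(j+q)\theta_{j+1}-(j+1)\theta_j=\ad\{j-(j+1)\alpha/\beta\}\ge0,
\]
so $V_{j+1}\le V'_j$. If $\alpha>\beta/2$, then $\bd/\theta_{j+1}\le1/2$, so
\[
V_{j+1}/V_1=\{s^{-\bd/(\theta_1\theta_{j+1})}/n\}^j\le1.
\]
This proves \eqref{compare}, and hence
\begin{equation}\label{budget}
\max\{1,V_j(\eps),V'_j(\eps)\}\le D\eps^2\qquad\text{for all }j\ge1 .
\end{equation}
If also $s^{-q/\theta_1}\le n$, then $V'_j(s)\le V_j(s)$. Induction in \eqref{compare} then gives
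\begin{equation}\label{dominated}
V'_j(s)\le V_1(s)\text{ for all }j,\qquad\text{whenever } s^{-1/\theta_1}\le n^2\text{ and }s^{-q/\theta_1}\le n .
\end{equation}

\paragraph{Bias.}
If $2^{l_0}<\sqrt n$, then $n\le C\lambda^2$, so $\lambda\eps\ge c$ and the lemma is trivial. Otherwise $2^{-l_0}\le\eps$, and $l_0\le l^*\le3\lambda$ by (C1). The procedure generates at most $C\lambda^C$ terms, each with a bounded number of factors.

For levels $i_1,i_2,\ldots\ge l_0$ and positive exponents $t_1,t_2,\dots$,
\begin{equation}\label{holder}
\int\prod_rh_{i_r}^{t_r}\le4\big(2^{-\sum_ri_rt_r}+\eps\big).
\end{equation}
If $\sum t_r\le1$, this follows from H\"older's inequality and (C2). Otherwise the integrand is at most $h_{l_0}$, whose integral is at most $4\eps$.

Each $\mu_l$ is a weighted average of $\bar g/\bar p$ over a block of level $l$. By (C2) and \eqref{tele},
\[
|u_l|\le Ch_{l-1}^{\ad},\qquad |W_l|\le Ch_{l-1}^{\ad+\bd},\qquad|\mu_l-\mu_m|\le Ch_m^{\bd}\quad(m\le l).
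\]
The remainders of the geometric series are at most $Ch_{l_0}^{J_0\ad}\le Ch_{l_0}$, so each contributes at most $C\eps$. By \eqref{holder}, a discarded $B(\bl)$ satisfies
\[
|B(\bl)|\le C\big(2^{-\ad S-\bd l_1}+\eps\big)\le C\eps .
\]
A discarded $\mathrm{Err}(\bl)$ vanishes if $m=l_1-1$. Otherwise,
\[
|\mathrm{Err}(\bl)|\le C\big(2^{-\ad(S+l_1)-\bd m}+\eps\big)\le C\eps .
\]
Finally, \eqref{neumann} has mean $\{1-(1-p_{l_0})^{M_0+1}\}/p_{l_0}=1/p_{l_0}+O(1/N)$, and the factors in each estimated product are independent. Thus $|\E\hat\chi-\chi|\le C\lambda^C\eps$.

\paragraph{Variance of one product.}
By (C1) and (C3), $\mathrm{var}(\hat p^{(r)}_l)\le16C_0\lambda2^l/n$, and the same holds for $\hat g_l$ with $D$ in place of $n$. In particular,
\[
\E(1-\hat p^{(r)}_{l_0})^2\le(1-\eta)^2+\eta/2\le1-\eta/2 .
\]
By Minkowski's inequality, \eqref{neumann} has a bounded second moment.

Write $b\sim_lb'$ when cells $b$ and $b'$ share a block of level $l$. For $l\ge l_0$,
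\begin{equation}\label{cov}
0\le\E\{\hat p^{(r)}_l(b)\hat p^{(r)}_l(b')\}\le C\{1+2^{l-l_0}I(b\sim_lb')\}.
\end{equation}
The same bound holds for $\hat g_l$ with an extra factor $n/D$.

Consider the integral of a product of independent block averages at levels $i_0,i_1,\ldots\ge l_0$, exactly one of them from $\hat g$, and a bounded number of independent factors \eqref{neumann}. Different blocks of level $l_0$ contribute independently. The variance is therefore at most the sum of the second moments of these $2^{l_0}$ contributions.

Write each second moment as a weighted double sum over $(b,b')$ in the block. Bound \eqref{cov} by $C2^{l-l_0}$ for every factor except the one at level $i_0$. For that factor, the weighted double sum of the right side of \eqref{cov} is at most $C2^{-2l_0}$. The variance is thus at most
\[
C\,2^{-l_0}\frac nD\prod_{r\ge1}2^{i_r-l_0}\le\frac{C\lambda}{D}\prod_{r\ge1}2^{i_r-l_0}.
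\]
The estimate of $\int g_{l_0}/p_{l_0}$ has variance at most $C\lambda/D$. For $\hat Q(\bl)$, write each $u$ and $v$ as a difference of two block averages, and take the exceptional factor from one of the two differences at level $l_1$. This gives
\begin{equation}\label{varQ}
\mathrm{var}\,\hat Q(\bl)\le C\lambda D^{-1}\,2^{S+m-(j+1)l_0}.
\end{equation}

\paragraph{The largest retained variance.}
For a retained term, $\ad S+\bd l_1<y$ and $S\le jl_1$. Hence $S\le jy/\theta_j$. Recall that $2^{-l_0}\le C\lambda/n$. If $m=l_0$, then \eqref{varQ} is at most $C\lambda^CV_j(\eps)/D$.

If $m>l_0$, put $m'=m-1$. The choice of $m$ gives $\ad(S+l_1)+\bd m'<y$. There are two cases.

Suppose first that $\alpha/\beta\le j/(j+1)$. Using $l_1\ge S/j$ and then $S\le jy/\theta_j$,
\[
\bd(S+m')\le y+S\Big(\bd-\frac{j+1}{j}\ad\Big)\le\frac{\bd(j+q)y}{\theta_j}.
\]
So \eqref{varQ} is at most $C\lambda^CV'_j(\eps)/D$.

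Suppose next that $\alpha/\beta>j/(j+1)$. Then
\begin{align*}
\ad(S+l_1)+\bd m'-\frac{\theta_{j+1}}{j+1}(S+m')
&=\ad(l_1-m')+\frac{\bd(jm'-S)}{j+1}\\
&\ge(l_1-m')\Big(\ad-\frac{j\bd}{j+1}\Big)\ge0 .
\end{align*}
So $S+m'\le(j+1)y/\theta_{j+1}$, and \eqref{varQ} is at most $C\lambda^CV_{j+1}(\eps)/D$.

By \eqref{budget}, every retained term has variance at most $C\lambda^C\eps^2$. Summing the standard deviations completes the proof. \qed

\section{Proof of Lemma \ref{lem2}}
We use the method of two fuzzy hypotheses \cite[Section 2.7]{tsybakov} in the following form. Suppose that two priors place the target, each with probability at least $7/8$, in two sets at distance $s$. If the two marginal laws of the data are within $1/2$ in total variation, then the minimax mean absolute error is at least $s/16$. In this proof, integrals are with respect to Lebesgue measure.

\paragraph{A submodel.}
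Let $X$ be uniform, let $U=2$, and put $\rho_0=\rho/2$. Given functions $\varphi$ and $\nu$ bounded in absolute value by $1/8$, set $\gamma=(1+\varphi)\nu$ and
\[
p=\frac{1+\varphi}{2},\qquad F_0(t\mid x)=t\rho_0(1+\nu),\qquad F_1(t\mid x)=t\rho_0\Big(1-\frac{\gamma}{1-\varphi}\Big),\qquad 0\le t\le1 .
\]
Then $pF_0+(1-p)F_1=t\rho_0$, so the law of $(X,Y,\delta,\xi)$ does not depend on $(\varphi,\nu)$. Given these variables for all subjects, the signs $\sigma_i=1-2A_i$ are independent with means
\[
f_i=\varphi(X_i)+\kappa_i\gamma(X_i),\qquad|f_i|\le1/2 .
\]
Here $\kappa_i=1$ for a case, and $\kappa_i=-\rho_0/(1-\rho_0)$ otherwise. Direct calculation and Assumption \ref{a4} give
\begin{equation}\label{sub}
\Delta=\frac{\rho_0\int\nu}{1-\int\varphi},\qquad N\,\E(\xi\mid X)\le2Ln,\qquad N\,\E(\xi\kappa^2\mid X)\le2LD .
\end{equation}

Take $\varphi=0$, and compare $\nu=0$ with a constant $\nu=cD^{-1/2}$. The Kullback--Leibler divergence is at most $CD\nu^2$, so $\mathcal R\ge cD^{-1/2}$. We may therefore assume that $\eps>D^{-1/2}$ and that $n$ exceeds a large constant.

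\paragraph{Choice of scales.}
We choose an integer $J\ge1$ and two $d$-th powers of integers, $k_0$ and $k_1$, and put $k=k_0k_1$. Rounding below is upward to the next $d$-th power.
\begin{itemize}
\item If $\eps$ equals the second-order term, take $J=1$, $k_1=1$, and let $k_0$ be $\eps^{-1/\theta_1}$ rounded.
\item Otherwise $\eps$ equals the $j$-th higher-order term for some $j$ with $\theta_j<1/2$. Take $J=j+1$, and let $k_0$ and $k_1$ be $\eps^{-q/\theta_j}$ and $\eps^{-(1-q)/\theta_j}$ rounded.
\end{itemize}
In the first case $V_1(\eps)=D\eps^2\ge1$. In the second, $V'_j(\eps)=D\eps^2\ge V_j(\eps)$ by \eqref{budget}. This gives $\eps^{-q/\theta_j}\ge n$, and hence $q=1-\alpha/\beta>0$. In both cases,
\begin{equation}\label{scales}
\begin{gathered}
k_0\ge n,\qquad Dn^J\eps^2\le k^{J-1}k_0,\qquad k^{-\ad}k_0^{-\bd}\le Ck^{-\bd},\\
k^{(J-1)\ad+\bd}+k^{J\ad}k_0^{\bd}\le C/\eps .
\end{gathered}
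\end{equation}

\paragraph{A cancellation identity.}
Divide $[0,1]^d$ into $k_0$ congruent cubes. Work in one of them, with rescaled coordinate $\bar x\in[0,1]^d$. Fix smooth functions $\psi_0$ and $\psi$ of $\bar x$, with values in $[0,1]$ and compact support in the open cube, such that $\psi_0\not\equiv0$ and $\psi\psi_0=\psi_0$.

Draw $\omega_1,\dots,\omega_{J-1}$ independently and uniformly from $\{1,\dots,k_1^{1/d}\}^d$, and put $\omega_J=-\sum_{i<J}\omega_i$. Let $e_i=\exp(2\pi\sqrt{-1}\,\omega_i\cdot\bar x)$, so that $e_1\cdots e_J=1$. For $\mathcal S\subseteq[J]=\{1,\dots,J\}$, consider
\begin{equation}\label{dirs}
\varphi=\psi\sum_{i\in\mathcal S}z_ie_i,\qquad\nu=z_0\,\psi_0\prod_{i\in\mathcal S}\bar e_i ,
\end{equation}
where $\bar e_i$ is the complex conjugate. Let $\Phi$ be a real polynomial in values or integrals of $\varphi$ and $\nu$. Denote by $\partial_{\mathcal S}\Phi$ the coefficient of $z_0\prod_{i\in\mathcal S}z_i$ after substituting \eqref{dirs}, and define
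\[
\Lambda\Phi=\mathrm{Re}\ \E_\omega\sum_{\mathcal S\subseteq[J]}t_{|\mathcal S|}\,\partial_{\mathcal S}\Phi,\qquad t_r=(-1)^r\frac{(J-r)!}{J!}.
\]
Only the part of $\Phi$ that is linear in $\nu$ contributes. In particular, $\Lambda1=0$, $\Lambda\int\varphi=0$ and $\Lambda\int\nu=\int\psi_0=c/k_0$.

Now take $\Phi_r=\gamma(x_0)\varphi(x_1)\cdots\varphi(x_r)$, with $r\ge0$. For $|\mathcal S|=r$, put
\[
\mathcal K_{\mathcal S}=\psi_0(x_0)\prod_{i\in\mathcal S}\bar e_i(x_0)\ \sum_{\tau}\prod_{i=1}^r\psi(x_i)e_{\tau(i)}(x_i),
\]
where $\tau$ ranges over bijections from $\{1,\dots,r\}$ to $\mathcal S$. Since $\gamma=\nu+\nu\varphi$ and $\psi\psi_0=\psi_0$,
\[
\partial_{\mathcal S}\Phi_r=\begin{cases}\mathcal K_{\mathcal S},&|\mathcal S|=r,\\ \sum_{i\in\mathcal S}\mathcal K_{\mathcal S\setminus\{i\}},&|\mathcal S|=r+1,\\ 0,&\text{otherwise.}\end{cases}
\]
For $r<J$, each $\mathcal K_{\mathcal S}$ therefore appears in $\Lambda\Phi_r$ with coefficient $t_r+(J-r)t_{r+1}=0$. For $r>J$ there are no terms. For $r=J$, only $t_J\mathcal K_{[J]}$ remains.

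The function $\E_\omega\prod_ie_i(x_i)$ is an average of $k_1^{J-1}$ orthogonal characters. Its mean square is therefore $k_1^{-(J-1)}$. We conclude that
\begin{equation}\label{cancel}
\Lambda\Phi_r=0\quad(r\ne J),\qquad\int(\Lambda\Phi_J)^2\,dx_0\cdots dx_J\le\frac{C}{k_0^{J+1}k_1^{J-1}}=\frac{C}{k_0^2k^{J-1}} .
\end{equation}

\paragraph{The priors.}
Fix an integer $R$ with $R\ge2(J+1)$ and $R\min(\ad,\bd)\ge2$. By Lagrange interpolation, there is a finitely supported signed measure on $[-1,1]$ that integrates $z^i$ to $I(i=1)$ for $0\le i\le R$. Rescaling gives such a measure on $[-s,s]$ with total variation $C/s$.

The coefficient $\partial_{\mathcal S}\Phi$ is multilinear in the $|\mathcal S|+1$ directions in \eqref{dirs}. Its real part is thus a signed sum of at most $2^{J+1}$ such coefficients, in which each direction is replaced by its real or imaginary part. Represent each of these by a product of the signed measures above, over the ranges
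\[
|z_i|\le c_1k^{-\ad}\ \ (i\in\mathcal S),\qquad|z_0|\le\begin{cases}c_1k^{-\bd},&\mathcal S\ne[J],\\ c_1k_0^{-\bd},&\mathcal S=[J].\end{cases}
\]
By \eqref{scales}, each product has total variation at most $C/\eps$. Multiplying by $c_2\eps$, we obtain a finitely supported signed measure $\zeta$ on real pairs $(\varphi,\nu)$. It has total variation at most $Cc_2$, and
\[
\zeta(\Phi)=c_2\eps\,\Lambda\Phi\qquad\text{for all }\Phi\text{ of degree at most }R .
\]

These pairs satisfy Assumptions \ref{a1} to \ref{a3} when $c_1$ is small. Indeed, a function bounded by $c'h^\alpha$ with Lipschitz constant $c'h^{\alpha-1}$ is $\alpha$-H\"older with constant $2c'$, and likewise for $\beta$. This applies to $\varphi$ with $h=k^{-1/d}$. It applies to $\nu$ with the same $h$ if $\mathcal S\ne[J]$. If $\mathcal S=[J]$, then $\nu$ is a multiple of $\psi_0$ and we take $h=k_0^{-1/d}$. Finally,
\[
\gamma/(1-\varphi)=\nu+2\nu\varphi/(1-\varphi).
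\]
By \eqref{scales}, the last term is bounded by $Cc_1k^{-\bd}$ and has Lipschitz constant at most $Cc_1k^{1/d-\bd}$. All these functions vanish near the boundary of the cube, so joining different cubes at most doubles the H\"older constants.

Since $\zeta(1)=0$, the positive and negative parts of $\zeta$ have equal mass, which is at most one for small $c_2$. Complete each to a probability measure by adding mass at $(0,0)$. Let $\Pi_+$ and $\Pi_-$ draw independently from the respective measure in every cube. On their supports, $|\varphi|$, $|\nu|$ and $|f_i|$ are at most $\bar f=Ck_0^{-\min(\ad,\bd)}$, which is less than one for large $n$.

\paragraph{Distance between the mixtures.}
Condition on all the $(X_i,Y_i,\delta_i,\xi_i)$. The cubes are then independent. Suppose that a cube contains $n_*$ assayed subjects. Under either prior, each of their sign patterns has probability $2^{-n_*}\E_\pm\prod_i(1+\sigma_if_i)\ge4^{-n_*}$. Bounding the Kullback--Leibler divergence by the chi-square divergence and using Parseval's identity gives
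\[
\mathrm{KL}_{\rm cube}\le2^{n_*}\sum_{\mathcal I}\Big\{\zeta\Big(\prod_{i\in\mathcal I}f_i\Big)\Big\}^2 ,
\]
where $\mathcal I$ ranges over sets of assayed subjects in the cube.

We now take expectations. For a fixed set $\mathcal I$ of cohort members, the other subjects contribute to $2^{n_*}$ an independent factor with mean at most $\exp(2Ln/k_0)\le C$.

If $|\mathcal I|\le R/2$, then $\prod_{\mathcal I}f_i$ has degree at most $R$. Its part linear in $\nu$ is
\[
\sum_{i\in\mathcal I}\kappa_i\gamma(X_i)\prod_{i'\in\mathcal I\setminus\{i\}}\varphi(X_{i'}).
\]
By \eqref{cancel}, only sets with $|\mathcal I|=J+1$ contribute. By \eqref{sub}, \eqref{cancel} and \eqref{scales}, their expected total is at most
\[
Cc_2^2\,\eps^2Dn^J/(k_0^2k^{J-1})\le Cc_2^2/k_0 .
\]
The sets with $|\mathcal I|>R/2$ contribute at most
\[
Cc_2^2\,\bar f^{\,R}\sum_{r\ge0}(4Ln/k_0)^r/r!\le Cc_2^2/k_0^2 .
\]
Summing over the cubes, the divergence between the two mixtures is at most $Cc_2^2$. For small $c_2$, Pinsker's inequality bounds their total variation distance by $1/2$.

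\paragraph{Separation.}
The prior means of $\int\varphi$ agree, and those of $\int\nu$ differ by $cc_2\eps$. Each integral is a sum of $k_0$ independent terms bounded by $\bar f/k_0$. Its standard deviation is at most $\bar fk_0^{-1/2}\le\bar f\eps$, because $k_0\ge n\ge D\ge\eps^{-2}$. Since $\bar f\to0$ as $n\to\infty$, Chebyshev's inequality and \eqref{sub} show that the priors place $\Delta/\rho$, with probability at least $7/8$, in sets at distance $c\eps$. The same is true of $\int\nu$. \qed

\section{Proof of Lemma \ref{lem3}}
We may assume that $N$ is large, since the two-point argument above covers bounded $N$. Let $\ell=\lceil\log N\rceil$, and take a regular grid of $k$ points in $[0,1]^d$ with $200N\le k\le CN$.

Let $H+\ell$ be binomial with parameters $(2\ell,1/2)$. Define $\tilde H$ by $\Pr(\tilde H=i)=2i^2\Pr(H=i)/\ell$, and put $z=\tilde H^2\in[1,\ell^2]$. Then $\E z=(3\ell-1)/2$. Since $\E\{(-1)^HH^i\}=0$ for $0\le i<2\ell$,
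\begin{equation}\label{mm}
\E\{(-1)^{\tilde H}z^i\}=0\quad(0\le i\le\ell-2),\qquad\E\{(-1)^{\tilde H}/z\}=-\frac{2\Pr(H=0)}{\ell}\le-c\ell^{-3/2}.
\end{equation}

At each grid point, independently draw $\tilde H$ and an independent uniform sign $\sigma$. Put $\sigma'=\pm\sigma(-1)^{\tilde H}$ under the prior $\Pi_\pm$. Let $s_1=ck^{-\ad}$ and $s_2=ck^{-\bd}$, with $c$ small. Give the exposed and unexposed subjects at this point masses $z+s_1\sigma$ and $z-s_1\sigma$. Give them event probabilities $\rho_0$ and $\rho_0\{1+s_2\sigma'/(z-s_1\sigma)\}$, respectively. Event times are uniform on $[0,1)$, and there is no censoring. After the masses are normalized, Assumptions \ref{a1} to \ref{a3} hold and
\[
\Delta=\frac{\rho_0s_2}{2}\cdot\frac{k^{-1}\sum\sigma'(z+s_1\sigma)/(z-s_1\sigma)}{k^{-1}\sum(z+s_1\sigma)} .
\]
The numerator has mean $\pm2s_1[\E\{(-1)^{\tilde H}/z\}+O(s_1^2)]$. Its standard deviation is $O(k^{-1/2})=o(s_1\ell^{-3/2})$, because $\ad<1/2$. The denominator and $k^{-1}\sum z$ lie in $[\ell,2\ell]$ with probability tending to one. The priors therefore separate $\Delta/\rho$ by $cN^{-\theta_1}\ell^{-5/2}$.

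Suppose that we observe, at each point, independent Poisson counts of the four types $(A,\delta)$, with means $N/(k\ell)$ times their unnormalized masses. With probability tending to one, the total mean is at least $2N$ and the total count is at least $N$. A fully assayed cohort can then be simulated from the counts. It is thus enough to show that the two laws of the counts have total variation distance tending to zero.

At one point, the four means are affine in $(z,\sigma,\sigma')$. Their sum is $2zN/(k\ell)\le\ell/100$. Expand the exponential factor in each Poisson probability as a power series in this sum. By \eqref{mm} and the symmetry of $\sigma$, terms of total degree at most $\ell-2$ have the same expectation under both priors. The terms of degree $i$, summed in absolute value over all count vectors, are at most $(\ell/50)^i/i!$. The total variation distance over all $k$ points is therefore at most
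\[
k\sum_{i\ge\ell-1}\frac{(\ell/50)^i}{i!}\le k\sum_{i\ge\ell-1}\exp(-2i)\le C/N .
\]
The method of two fuzzy hypotheses completes the proof. \qed

\section{Proof of Theorem \ref{thm1}}
The lower bound follows from Lemmas \ref{lem2} and \ref{lem3}, since $N^{-\theta_1}\le D^{-1/2}$ when $\theta_1\ge1/2$. For the last statement, let $s$ be the larger of the first two terms in \eqref{rate}. Then $V_1(s)\le Ds^2$, so $s^{-1/\theta_1}\le n^2$. If $q\le1/2$, \eqref{dominated} gives $V'_j(s)\le Ds^2$ for all $j$, and hence $\eps=s$.

For the upper bound we may assume that $N$ is large.

\paragraph{Censoring.}
Let $\hat F$ be the Kaplan--Meier estimator of a distribution function $F$ from $r$ observations, under independent censoring with distribution function $F^c$. The inequality of \cite{blm} states that, for an absolute constant $C'$,
\[
\Pr\{\sqrt r\,\|(1-F^c)(\hat F-F)\|_\infty>s\}\le2.5\exp(-2s^2+C's).
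\]
Apply it within each exposure group, with $T$ acting as the censoring variable for $U$. The survival function of $T$ is at least $1/2$ on $[0,1]$, and $r$ is binomial with mean at least $cn$. Hence $\E\sup_{t<1}|\hat G_a(t)-G_a(t)|\le Cn^{-1/2}$.

Condition on the first half. By Assumptions \ref{a1} and \ref{a2},
\[
\tilde\mu^a(x):=\E(Z\mid A=a,X=x)=\frac1\rho\int_{[0,1)}(1-t)\frac{G_a(t)}{\hat G_a(t)}\,dF_a(t\mid x).
\]
The integrand is bounded and has total variation at most $C$. Integration by parts shows that $\tilde\mu^a$ is $\beta$-H\"older with constant $C$. Also $0\le\tilde\mu^a\le1/\eta$ and $|\tilde\mu^a-\mu^a|\le\sup_{t<1}|\hat G_a-G_a|/\eta$. Replacing $\mu^a$ by $\tilde\mu^a$ in \eqref{ident} therefore costs at most $Cn^{-1/2}$ in expectation.

Assumption \ref{a4} gives
\begin{equation}\label{moments}
\E(\xi/\varpi^2\mid X)\le N/n,\qquad\E(\xi Z^2/\varpi^2\mid X)\le CN/D .
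\end{equation}
The averages of $\xi Z/\varpi$ and $\xi A/\varpi$ thus estimate $\E\tilde\mu^A(X)$ and $\Pr(A=1)$ with mean absolute error at most $CD^{-1/2}$.

\paragraph{The cells.}
Take $C_1$ large. By Chernoff's bound, with probability at least $1-C/N$, all cell probabilities lie in $[1/(2K),2/K]$ and all $w(b)$ lie in $[1/(4K),4/K]$. Each cell then contains at least $N/(8K)\ge M+1$ second-half subjects. The complementary event adds at most $C/N$ to the risk.

Condition (C1) is now immediate. For (C2), let $h_l$ be the length of the interval of curve positions spanned by the block of level $l$. These intervals are nested, and their lengths sum to at most one at each level. The covariates in a block have diameter at most $Ch_l^{1/d}$. Moreover, $\bar p(b)$ and $\bar g(b)/\bar p(b)$ are weighted averages of $p$ and $\tilde\mu^0$ over cell $b$. This proves (C2).

Given the cell memberships, the second-half subjects are independent draws from their cells. Since $N\le2C_1\lambda K$, \eqref{moments} gives (C3). By Lemma \ref{lem1}, the conditional mean of $|\hat\chi-\chi|$ is at most $C\lambda^C\eps$.

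\paragraph{Discretization.}
We have
\[
\Big|\frac{\bar g(b)}{\bar p(b)}-\E\{\tilde\mu^0(X)\mid\text{cell }b\}\Big|=\frac{|\mathrm{cov}\{p(X),\tilde\mu^0(X)\mid\text{cell }b\}|}{\bar p(b)}\le Ch_{l^*}(b)^{\theta_1}.
\]
As in \eqref{holder}, the weighted sum of these errors is at most $C(K^{-\theta_1}+K^{-1})$. Finally, given only the first half, $\sum_bw(b)\E\{\tilde\mu^0(X)\mid\text{cell }b\}$ is an average of independent bounded variables with mean $\E\tilde\mu^0(X)$. Its mean absolute error is at most $CN^{-1/2}$. Combining these bounds in \eqref{ident} proves the theorem. \qed

\section{Proof of Corollary \ref{cor1}}
For the lower bound, apply the proof of Lemma \ref{lem2} with $N=n$, $\varpi\equiv1$, $\rho=1/2$, $D=n/2$ and $O=(1-T)_+$. The target is $\rho_0(1+\int\nu)/2$, which that proof separates by $cn^{-\vartheta}$.

For the upper bound, let $K$ be the largest power of two not exceeding $n^2$. Since the distribution of $X$ is known, we can cut the order of Section \ref{cells} into cells of probability exactly $w(b)=1/K$. Form $M+1$ disjoint groups of observations, with independent Poisson sizes of mean $n'=n/\{2(M+1)\}$. The sample suffices except with probability $\exp(-cn)$, in which case we report zero.

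Let $\hat g(b)$ be $K/n'$ times the sum of $(1-A)O$ over the members of the first group in cell $b$. Define $\hat p^{(r)}(b)$ in the same way from $1-A$ and the other groups. By Poisson splitting, (C1) to (C3) hold with $N=D=n$. Lemma \ref{lem1} applies, and the discretization error is at most $C(n^{-2\theta_1}+n^{-2})\le Cn^{-\vartheta}$.

Condition \eqref{boundary} is equivalent to $2q\le1+2\theta_1$. If it fails, then $\theta_1<1/2$ and
\[
\frac{3\theta_1}{1+q+2\theta_1}<\frac{2\theta_1}{1+2\theta_1}<\frac12 .
\]
Suppose that it holds. If $\theta_1\ge1/2$, then $\vartheta=1/2$. Otherwise put $s=n^{-2\theta_1/(1+2\theta_1)}$. Then \eqref{dominated} applies and gives $V'_j(s)\le V_1(s)=ns^2$ for all $j$. Hence $n^{-\vartheta}=s$. \qed

\section{Proof of Theorem \ref{thm2}}
Use the construction of Section \ref{cells}, now with $K$ the largest power of two not exceeding
\[
\min\big[N/(C_1\lambda),\ \max\{n,(Dn)^{1/(1+2\theta_1)}\}\big].
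\]
In each cell, reserve the $M_0$ second-half subjects with the smallest indices. Select cells independently with probability $s=\min\{1,n/(KM_0)\}$, and assay the reserved subjects of the selected cells. This uses only covariates and randomization, and adds at most $n$ assays in expectation.

Let $I_b$ indicate that cell $b$ is selected, and let $A_1,\dots,A_{M_0}$ be the exposures of its reserved subjects. The truncated inverse sampling count \cite{haldane}
\[
\hat r(b)=\sum_{i=0}^{M_0}A_1\cdots A_i
\]
has mean $1/\bar p(b)+O(1/N)$ and a bounded second moment. Let $\tilde g(b)$ be the average of $\xi(1-A)Z/\varpi$ over the other second-half subjects in the cell, of whom there are at least $N/(16K)$. By \eqref{moments}, $\E\tilde g(b)^2\le C(1+K/D)$. Replace $\hat\chi$ by
\[
\tilde\chi=\frac1s\sum_bw(b)\,I_b\,\hat r(b)\,\tilde g(b).
\]
Given the first half and the cell memberships, all the factors are independent. Thus $\tilde\chi$ has mean $\chi+O(1/N)$. Since $K\ge cD/\lambda$, its variance is at most
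\[
\frac Cs\Big(\frac1K+\frac1D\Big)\le\frac{C\lambda^2}{D}\Big(1+\frac Kn\Big)\le C\lambda^2\big\{D^{-1}+(Dn)^{-2\theta_1/(1+2\theta_1)}\big\}.
\]
The discretization error $C(K^{-\theta_1}+K^{-1})$ is within the stated bound. The remaining errors are those in the proof of Theorem \ref{thm1}. \qed

\end{document}
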